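# Restarted Nesterov Momentum Accelerates Decentralized Linearized Bregman with Worst-Case Exponent 2/3

Claude

*Autonomous unpublished manuscript*

***Abstract*—The decentralized linearized Bregman algorithm of Yuan, Ling, Yin and Ribeiro runs fastest in their experiments when combined with restarted Nesterov momentum. We determine what momentum on the averaged variables gains in the worst case. Let κ be a restricted condition number of the dual problem, and let χ be the inverse spectral gap of a symmetric weight matrix with eigenvalues at least 1/2. For κ ≥ χ, a suitable fixed stepsize and restart period give linear convergence to the exact solution, with an error bound that halves every O((κχ)^{2/3}) iterations. For each χ ≥ 4 and all large κ, no fixed stepsize and period improve this by more than a factor O(log κ). The obstruction appears on a ring of four agents, where shrinkage turns disagreement into a rotation that momentum amplifies. Separating averaging from descent gives O(√(κχ)) for κ ≥ χ, still with one transmitted vector per iteration.**

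***Index Terms*—Basis pursuit, linearized Bregman, decentralized computation, Nesterov acceleration, lower bounds**

## I. Introduction

Suppose that agent $i$ in a network of $n$ agents knows a matrix $A_i\in\mathbb R^{q_i\times p}$ and measurements $b_i$ of a common sparse signal. With $A=[A_1;\dots;A_n]$ and $b=[b_1;\dots;b_n]$, the agents wish to solve

$$\min_x\ \|x\|_1\quad\text{s.t. } Ax=b. \tag{1}$$

The decentralized linearized Bregman algorithm (DLB) of [1] uses one shrinkage, two matrix-vector products and one neighborhood average per iteration. It is shown in [1] to approach a neighborhood of the solution when its residuals stay bounded. The fastest method in the experiments of [1], however, is DLB with restarted Nesterov momentum (DLB-ACC), which is not analyzed there or, to our knowledge, elsewhere. Does it achieve the square-root speedup expected of Nesterov's method?

Earlier results suggest that it should. Centralized linearized Bregman can be accelerated [2], and with restarts its complexity is the square root of a restricted condition number [3]. For smooth, strongly convex costs, decentralized methods achieve square-root dependence on both the condition number and the network [4], [5], also under affine constraints [6]. A Nesterov method with gradient tracking has an upper bound with condition-number exponent $5/7$ [7]. These decentralized linear rates do not cover DLB, whose primal objective is nonsmooth and whose dual is not strongly convex.

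This paper shows that the exponent of DLB-ACC is $2/3$. We work with symmetric weights whose eigenvalues are at least $1/2$; the parameters $L,\kappa,\chi$ are defined in Section III. Theorem 1 gives exact linear convergence with halving time $O((\kappa\chi)^{2/3})$ when $\kappa\ge\chi$. Theorem 2 shows that, for every stepsize, there are data on which every sufficiently long restart period prevents convergence. Theorem 3 deduces that Theorem 1 is optimal up to a factor $O(\log\kappa)$ among fixed stepsizes and periods, for $\chi\ge4$ and large $\kappa$. Theorem 4 gives a modified algorithm with halving time $O(\sqrt{\kappa\chi})$ when $\kappa\ge\chi$.

The exponent comes from a balance. With stepsize $h$, disagreement acts like a relative gradient error of size $\varepsilon=hL\chi$. Up to logarithms, a run of $T$ momentum steps tolerates this error only while $\varepsilon^2T\lesssim1$, and it halves the error only if $hLT^2\gtrsim\kappa$. The analyses of relative errors in [8], [9] preserve acceleration for $\varepsilon=O(\kappa^{-1/2})$, which in this balance would give exponent $3/4$.

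Destabilization by non-gradient forces is classical in mechanics [10] and is known for Nesterov's differential equation [11]. Here the weights are symmetric and every agent takes a true local gradient step. The non-gradient force is produced by shrinkage itself.

**Notation** $\mathrm{Shrink}(t)=\operatorname{sign}(t)\max\{|t|-1,0\}$ acts entrywise. Norms are Euclidean or spectral, and $\|u\|_M^2=u^TMu$. The letters $c,C$ denote positive absolute constants that may change from line to line.

## II. Background of Linearized Bregman

Assume that $Ax=b$ is consistent and $b\ne0$. Linearized Bregman computes the unique solution $x^*$ of

$$\min_x\ \|x\|_1+\tfrac1{2\alpha}\|x\|^2\quad\text{s.t. } Ax=b, \tag{2}$$

which solves (1) when $\alpha$ is large enough [12]. It applies gradient descent to the dual objective

$$f(y)=\tfrac\alpha2\|\mathrm{Shrink}(A^Ty)\|^2-b^Ty. \tag{3}$$

Every minimizer $y^*$ of $f$ satisfies $x^*=\alpha\,\mathrm{Shrink}(A^Ty^*)$. Write $f^*$ for the minimum, $\mathrm{Proj}_*$ for the projection onto the set of minimizers, and $\mathrm{dist}(y)=\|y-\mathrm{Proj}_*(y)\|$.

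**Lemma 1 ([12])** *There is $\nu>0$ such that*

$$\langle\nabla f(y),\,y-\mathrm{Proj}_*(y)\rangle\ge\nu\,\mathrm{dist}(y)^2\quad\text{for all } y. \tag{4}$$

Integration along the segment from $\mathrm{Proj}_*(y)$ to $y$ gives $f(y)-f^*\ge\frac\nu2\mathrm{dist}(y)^2$.

## III. Accelerated Decentralized Linearized Bregman

Fix a stepsize $h>0$ and a restart period $T$, where $T=\infty$ means no restart. The iterations between two restarts form an *epoch*. For any sequence $u(k)$, put $u(-1)=u(0)$ and, with $j=k\bmod T$,

$$\theta_k=\max\Big\{0,\frac{j-1}{j+2}\Big\},\qquad \dot u(k)=\theta_k\big(u(k)-u(k-1)\big),\qquad \hat u(k)=u(k)+\dot u(k). \tag{5}$$

No formulas for DLB-ACC are printed in [1]. We apply the momentum to $v_i$, the only state that DLB carries between iterations. Starting from $v_i(0)=0$, agent $i$ performs

$$\textit{descent: }\ u_i(k+1)=\hat v_i(k)-hA_i^T\big(A_ix_i(k)-b_i\big),\qquad x_i(k)=\alpha\,\mathrm{Shrink}(n\hat v_i(k)), \tag{6a}$$

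$$\textit{averaging: }\ v_i(k+1)=\sum_jw_{ij}u_j(k+1). \tag{6b}$$

For $T=1$ this is DLB. With exact averaging it is restarted accelerated linearized Bregman. We measure the primal error by

$$\mathrm{err}(k)=\Big(\frac1n\sum_i\|x_i(k)-x^*\|^2\Big)^{1/2}.$$

**Definition** Fix $\alpha,L>0$. For $\chi\ge2$, the class $\mathcal P(\kappa,\chi)$ consists of the instances $(A,b,W)$ such that:

- $n\alpha\max_i\|A_i\|^2\le L$, and (4) holds with $\nu=L/\kappa$;
- $W=[w_{ij}]$ is symmetric and doubly stochastic, and its eigenvalues on the complement of the constant vector lie in $[\frac12,1-\frac1\chi]$.

The bound $\frac12$ can always be arranged by using $(3I+W)/4$, which multiplies $\chi$ by four. In this class $\nabla f$ is $L$-Lipschitz. We write $\eta=hL$.

## IV. Convergence Analysis

Stack the local vectors, let $W$ act blockwise, and let $\Pi$ subtract the network average. Put $\mathbf A=\operatorname{diag}(A_1,\dots,A_n)$ and

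$$Z(v)=\alpha\mathbf A\,\mathrm{Shrink}(nv)-b,\qquad z(k)=Z(\hat v(k)),\qquad y(k+1)=\hat y(k)-hz(k),\quad y(0)=0.$$

By induction, $\sum_iv_i(k)=A^Ty(k)$. The disagreement $d=\Pi v$ therefore satisfies

$$d(k+1)=W\big(\hat d(k)-g(k)\big),\qquad g(k)=h\Pi\mathbf A^Tz(k),\qquad Z\big(\hat v(k)-\hat d(k)\big)=\nabla f(\hat y(k)). \tag{7}$$

**Lemma 2** *Let $0\preceq M\preceq\lambda I$ with $\lambda<1$, and put $E_M(u,u')=(\|u\|_{I-M}^2+\|u'\|_M^2)^{1/2}$. If $u^+=M(u+u')+r$, then*

$$E_M(u^+,u^+-u)\le\sqrt\lambda\,E_M(u,u')+\|r\|.$$

*Proof:* Since $E_M(r,r)=\|r\|$, we may take $r=0$. Along an eigenvector with eigenvalue $\mu$, expansion gives $(1-\mu)(u^+)^2+\mu(u^+-u)^2=\mu[(1-\mu)u^2+\mu u'^2]$. ■

On the range of $\Pi$, let $B=W(I-W)^{-1}$. Then $\|B\|\le\chi$ and $\|Bu\|_{I-W}\le\sqrt\chi\|u\|$. For any sequence $\bar g(k)$ in this range, define

$$N_k=E_W\big(d(k)+B\bar g(k),\,\dot d(k)\big).$$

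Apply Lemma 2 with $u^+=d(k+1)+B\bar g(k)$ and $r=W(\bar g(k)-g(k))$. Together with the spectral bounds on $W$, this gives

$$N_{k+1}\le\Big(1-\frac1{2\chi}\Big)N_k+\|g(k)-\bar g(k)\|+\sqrt\chi\,\|\bar g(k+1)-\bar g(k)\|, \tag{8}$$

$$\begin{gathered}\|\dot d(k)\|\le\sqrt2N_k,\qquad \|\hat d(k)+B\bar g(k)\|\le2\sqrt\chi N_k,\\ \|d(k+1)-d(k)\|\le\sqrt2\big(N_k+\|g(k)-\bar g(k)\|\big).\end{gathered} \tag{9}$$

The next lemma is the potential argument of [13], with gradient errors retained as in [14].

**Lemma 3** *Let $F$ be convex with an $(\eta/h)$-Lipschitz gradient and a minimizer $y^*$. Number the steps of an epoch from zero, and suppose $y(k+1)=\hat y(k)-hz(k)$ with $z(k)=\nabla F(\hat y(k))+e(k)$. Put $t_k=(k+2)/2$ for $k\ge0$, $t_{-1}=0$, $s(0)=y(0)$, $s(k+1)=s(k)-ht_kz(k)$, and*

$$V_k=2ht_{k-1}^2\big(F(y(k))-F(y^*)\big)+\|s(k)-y^*\|^2.$$

*Then, for $0\le k<T$,*

$$\hat y(k)=y(k)+\frac{s(k)-y(k)}{t_k},\qquad y(k+1)=y(k)+\frac{s(k+1)-y(k)}{t_k}, \tag{10}$$

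$$V_{k+1}\le V_k-(1-\eta)h^2t_k^2\|z(k)\|^2-2ht_k\langle e(k),\,s(k+1)-y^*\rangle. \tag{11}$$

*Proof:* Equation (10) follows by induction from $\theta_{k+1}=(t_k-1)/t_{k+1}$. Dropping the index $k$, smoothness and convexity give

$$F(y^+)-F(y^*)\le(1-\tfrac1t)\big(F(y)-F(y^*)\big)+\tfrac1t\langle z-e,s-y^*\rangle-h\langle z-e,z\rangle+\tfrac{\eta h}2\|z\|^2.$$

Multiply by $2ht^2$, add $\|s-y^*-htz\|^2$, and use $t_k^2-t_k\le t_{k-1}^2$. ■

**Theorem 1** *There is an absolute constant $C_0$ with the following property. Let $\kappa\ge\chi\ge2$, let $T\ge C_0(\kappa\chi)^{2/3}$ be an integer, and let $h=64\kappa/(LT^2)$. On every instance in $\mathcal P(\kappa,\chi)$, iteration (6) satisfies*

$$\mathrm{dist}(y(k))\le4\cdot2^{-k/T}\mathrm{dist}(0),\qquad \mathrm{err}(k)\le C\sqrt{\alpha L}\;2^{-k/T}\mathrm{dist}(0). \tag{12}$$

*Proof:* Replacing $(A,b,h,L)$ by $(tA,tb,h/t^2,t^2L)$ changes neither $v(k)$ nor the claim. We may thus assume $L=n\alpha$. Then $\|\mathbf A\|\le1$, the map $hZ$ is $\eta$-Lipschitz, and the linear map $y\mapsto v-d$ has norm at most one.

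Put $\varepsilon=\eta\chi$. We have $\chi\le T^{3/4}$ and $\varepsilon^2T\le64^2/C_0^3$. A large $C_0$ therefore makes $T$ as large, and $\varepsilon^2T$ and $\eta\chi^{3/2}\le\varepsilon\sqrt T$ as small, as needed below.

Use $\bar g(k)=h\Pi\mathbf A^TZ(v(k))$ in $N_k$. Suppose that an epoch, numbered from zero, starts with

$$\mathrm{dist}(y(0))\le R,\qquad N_0\le\eta\sqrt\chi\,T^{1/4}R. \tag{13}$$

The first epoch does so with $R=\mathrm{dist}(0)$, since $d(0)=0$ and $\|\bar g(0)\|\le h\|\nabla f(0)\|\le\eta R$. We show that the next epoch satisfies (13) with $R/2$.

Apply Lemma 3 to $f$ with $y^*=\mathrm{Proj}_*(y(0))$, and set $\bar R=\max\{R,\max_{k\le T}\sqrt{V_k}\}$. By (10), the points $y(k)$ and $\hat y(k)$ of the epoch lie within $\bar R$ of $y^*$. Moreover, $\|\dot y(k)\|$ and $\|y(k+1)-y(k)\|$ are at most $4\bar R/(k+1)$.

*Step 1: Bounding $N_k$.* By Lipschitz continuity and (9), both $\|g(k)-\bar g(k)\|$ and $\|\bar g(k+1)-\bar g(k)\|$ are at most $C\eta(N_k+\bar R/(k+1))$. Since $\eta\chi^{3/2}$ is small, (8) yields

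$$N_k\le\rho^kN_0+C\eta\sqrt\chi\,\bar R\sum_{j<k}\frac{\rho^{k-1-j}}{j+1},\qquad \rho=1-\frac1{4\chi}. \tag{14}$$

Using $\sum_{k>j}t_k\rho^{k-1-j}\le C\chi(j+\chi)$, we obtain

$$\eta\sqrt\chi\sum_{k<T}t_kN_k\le C\varepsilon^2\big(\chi T^{1/4}+T+\chi\log T\big)\bar R\le C\varepsilon^2T\bar R. \tag{15}$$

*Step 2: Bounding $\mathrm{dist}(y(k))$.* By (7), (9) and $\|g(k)\|\le h\|z(k)\|$,

$$h\|e(k)\|\le\eta\|\hat d(k)\|\le\varepsilon h\|z(k)\|+\frac{C\varepsilon^2\bar R}{k+1}+C\eta\sqrt\chi N_k.$$

Insert this in (11). Since $\eta\le\frac12$ and $2\varepsilon\bar R\,ht\|z\|-\frac12h^2t^2\|z\|^2\le2\varepsilon^2\bar R^2$, we get

$$V_{k+1}\le V_k+C\varepsilon^2\bar R^2+C\bar R\,\eta\sqrt\chi\,t_kN_k.$$

Summation and (15) give $\bar R^2\le R^2+C\varepsilon^2T\bar R^2$, so $\bar R\le2R$. From $V_T\le4R^2$ and Lemma 1,

$$\mathrm{dist}(y(T))^2\le\frac{16R^2}{h\nu T^2}=\frac{R^2}4.$$

Also, (14) gives $N_k\le\eta\sqrt\chi R(\rho^kT^{1/4}+C\log T)$. As $\rho^T\le\exp(-T^{1/4}/4)$, at $k=T$ this is at most $\eta\sqrt\chi\,T^{1/4}R/2$. The induction closes, and the first bound in (12) follows.

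*Step 3: Bounding $\mathrm{err}(k)$.* Since $\nabla f(y^*)=0$, we have $\|\bar g(k)\|\le\eta(2R+\|d(k)\|)$. Hence

$$\|d(k)\|\le\varepsilon(2R+\|d(k)\|)+\sqrt\chi N_k.$$

Here $\sqrt\chi N_k\le C\varepsilon T^{1/4}R\le CR$, so $\|\hat d(k)\|\le CR$ by (9). Shrinkage is nonexpansive, and therefore

$$\mathrm{err}(k)\le\sqrt{\alpha L}\,\big(\|\hat y(k)-y^*\|+\|\hat d(k)\|\big)\le C\sqrt{\alpha L}\,R. \tag{16}$$

■

## V. Lower Bound

Let $\chi\ge4$. Consider the ring 1–2–3–4–1 with weight $1/(2\chi)$ on each edge and $w_{ii}=1-1/\chi$. Its eigenvalues are $1$, $1-1/\chi$ (twice) and $1-2/\chi$.

**Theorem 2** *There are an absolute constant $C_1$ and a number $\varepsilon_0(\chi)>0$ with the following property. For all $h,\alpha>0$ and $0<\varepsilon\le\varepsilon_0$, there are data on this ring such that:*

1. *$hn\alpha\max_i\|A_i\|^2\le5\varepsilon/\chi$, and (4) holds with $h\nu=\varepsilon^3$.*
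2. *Problems (1) and (2) have the same unique, 1-sparse solution.*
3. *For every $T\ge C_1\varepsilon^{-2}\log^3(1/\varepsilon)$, including $T=\infty$, neither $\mathrm{err}(k)$ nor $\mathrm{dist}(y(k))$ tends to zero. If $T$ is finite, then $\mathrm{err}(k)\ge\|x^*\|/2$ at every restart.*

*Proof:* The scaling used above and $(\alpha,b,h)\mapsto(t\alpha,tb,h/t)$ allow us to take $h=1$ and $\alpha=\frac14$. Then $x_i=\phi_{1/4}(\hat v_i)$, where $\phi_t(u)=t\,\mathrm{Shrink}(u/t)$.

Identify $\mathbb R^2$ with $\mathbb C$, and write $\langle u,u'\rangle=\operatorname{Re}(\bar uu')$ and $u\wedge u'=\operatorname{Im}(\bar uu')$. Set

$$\ell=\lceil7\log_2(1/\varepsilon)\rceil,\quad \omega=\frac{c_0\varepsilon}\ell,\quad \sigma^2=\frac\varepsilon{\chi\ell^3},\quad U=\frac1{4\chi\omega\sigma},\quad R=2^\ell U,\quad x^\circ=\varepsilon^3R.$$

The absolute constant $c_0$ is chosen in Step 4. Until then, $c$, $C$ and $O(\cdot)$ do not depend on it. The letter $K$ denotes constants that may depend on $\chi$ and $c_0$, and $o(\cdot)$ refers to $\varepsilon\to0$ with these two fixed. We take $\varepsilon$ small throughout. Note that $R\ge\varepsilon^{-7}U$ and $1/\omega=o(U)$.

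*Step 1: Constructing the data.* Let $(\gamma_1,\dots,\gamma_4)=(1,2\mathrm i,-2\mathrm i,-1)$. Each agent has two rows:

$$A_i=[\,\omega I_2,\ G_i\,],\qquad b_i=\omega x^\circ.$$

For each $l=0,\dots,\ell-1$ and each $\ell^2$-th root of unity $\zeta$, the matrix $G_i$ has $4^l$ columns equal to $\sigma2^{-l}\gamma_i\zeta$. Its squared Frobenius norm is $|\gamma_i|^2\varepsilon/\chi$, so $\|A_i\|^2\le5\varepsilon/\chi$.

Use superscripts I and II for the first two coordinates and the remaining ones. Since $\sum_iG_i=0$, every feasible point has $x^{\rm I}=x^\circ$. The point with $x^{\rm I}=x^\circ$ and $x^{\rm II}=0$ is feasible, which proves claim 2.

To check (4), note that $u=\sum_iy_i$ and $u'=\sum_i\bar\gamma_iy_i$ are orthogonal coordinates of $y$, up to constant scale factors. The function $f$ is the sum of a function of $u$ and a function of $u'$, so we treat the two separately.

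The first satisfies (4) with constant $c\omega^2$. For its real coordinate, this holds because secants of Shrink through the point $1+4x^\circ\ge3$ have slope at least $\frac12$. Its imaginary coordinate contributes a multiple of the squared distance to an interval.

The second is nonnegative and vanishes exactly on the polygon $\{H\le1/\sigma\}$, where $H(u')=\max_\zeta|\langle\zeta,u'\rangle|\ge|u'|/2$. Scaling an exterior point onto the polygon moves it by at most $2(H-1/\sigma)$. The terms with $l=0$ thus contribute at least $c\sigma^2$ times the squared distance, and convexity gives (4) with constant $c\sigma^2$. Since $c\min\{\omega^2,\sigma^2\}\ge\varepsilon^3$, claim 1 follows.

*Step 2: Reducing to a planar recursion.* The iteration commutes with the reflection $i\mapsto5-i$ combined with a sign change of the coordinates II. Hence $v^{\rm II}=d^{\rm II}$. With $\xi_k=\frac14\sum_iv_i^{\rm I}(k)-x^\circ$, we have

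$$z_i=\omega\big(\hat\xi_k+\hat d_i^{\rm I}+O(1)\big)+G_i\phi_{1/4}(\hat d_i^{\rm II}),\qquad \xi_{k+1}=\hat\xi_k-\frac\omega4\sum_iz_i. \tag{17}$$

Use $\bar g_i(k)=(0,\omega G_i^T\xi_k)$ in $N_k$, and put $D_k=N_k/(\omega\sqrt\varepsilon)$.

The matrix $B$ has eigenvalue $\chi-1$ on $(1,1,-1,-1)$ and $\chi/2-1$ on $(1,-1,1,-1)$. With $\mu=\frac34-\frac1\chi\in[\frac12,\frac34]$, the vector $\gamma'=B\gamma/\chi$ therefore has entries

$$\gamma_1'=-\gamma_4'=\mu+\tfrac{\mathrm i}2,\qquad \gamma_2'=-\gamma_3'=\tfrac14+2\mu\mathrm i.$$

Replace $\hat d^{\rm II}$ by $-(B\bar g)^{\rm II}$ in (17), and bound the difference by (9). This gives

$$\xi_{k+1}=(1-\omega^2)\hat\xi_k+\omega^2\big(\varepsilon\Psi(\xi_k)+r_k\big),\qquad |r_k|\le K(1+\varepsilon D_k), \tag{18}$$

where

$$\Psi(\xi)=\frac1{2\ell^3}\sum_{i=1}^2\sum_{l,\zeta}\gamma_i\zeta\,\phi_{2^lU}\big(\langle\gamma_i'\zeta,\xi\rangle\big).$$

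Observe that $\gamma_1\overline{\gamma_1'}=\mu-\mathrm i/2$ and $\gamma_2\overline{\gamma_2'}=4\mu+\mathrm i/2$. If every $\phi_t$ were the identity, then $\Psi(\xi)$ would equal $\psi\xi$ with the real number $\psi=5\mu/4$. Since $|\phi_t(u)-u|\le\min\{|u|,t\}$,

$$|\Psi(\xi)-\psi\xi|\le C\min\{|\xi|,R/\ell\}. \tag{19}$$

We claim that the thresholds create a rotation:

$$\xi\wedge\Psi(\xi)\ge\frac c\ell\,|\xi|\min\{|\xi|,R\}\,\mathbf 1_{\{|\xi|\ge4U\}}-\frac{C|\xi|^2}{\ell^2}. \tag{20}$$

Each summand of $\Psi$ is $C|\xi|$-Lipschitz in $\arg\zeta$. Replacing the mean over the roots of unity by the mean over the circle thus changes $\Psi$ by $O(|\xi|/\ell^2)$. The circle mean of $\zeta\phi_t(\langle\gamma_i'\zeta,\xi\rangle)$ is $\overline{\gamma_i'}\,\xi\,\Phi(|\gamma_i'\xi|/t)$, where

$$\Phi(r)=\frac1{2\pi}\int_0^{2\pi}|\cos s|\,\big(|\cos s|-1/r\big)_+\,ds$$

is half the classical describing function of a dead zone. Consequently,

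$$\xi\wedge\Psi(\xi)=\frac{|\xi|^2}{4\ell}\sum_l\Big[\Phi\Big(\frac{|\gamma_2'\xi|}{2^lU}\Big)-\Phi\Big(\frac{|\gamma_1'\xi|}{2^lU}\Big)\Big]+O\Big(\frac{|\xi|^2}{\ell^2}\Big).$$

We have $\frac12\le|\gamma_1'|\le1$ and $|\gamma_2'|\ge\sqrt2|\gamma_1'|$. As $\Phi$ is nondecreasing, every bracket is nonnegative. Restricting the integral to $|\cos s|\ge\frac12$ shows that $\Phi(\sqrt2r)-\Phi(r)\ge c/r$ for $r\ge2$. If $|\xi|\ge4U$, take the largest $l$ with $r=|\gamma_1'\xi|/(2^lU)\ge2$. Then $r\le\max\{4,2|\xi|/R\}$, and (20) follows.

*Step 3: Bounding the amplitude.* Put $\omega_1^2=\omega^2(1-\varepsilon\psi)$ and

$$a_k=\big(|\xi_k|^2+(\omega_1^{-2}-1)|\dot\xi_k|^2\big)^{1/2},$$

so that $|\xi_k|\le a_k$ and $|\dot\xi_k|\le2\omega a_k$. Lemma 2 with $M=1-\omega_1^2$, together with (18) and (19), gives

$$a_{k+1}\le(1-\omega^2/3)a_k+C\omega\varepsilon\min\{a_k,R/\ell\}+K\omega(1+\varepsilon D_k).$$

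Next, $g(k)$ would equal $\bar g(k)$ if every $z_i$ equaled $\omega\xi_k$. By (9), $\|\hat d(k)\|\le K\omega\sqrt\varepsilon(D_k+a_k)$. Equation (17) therefore gives

$$\|g(k)-\bar g(k)\|\le K\omega\sqrt\varepsilon\,(1+\varepsilon a_k+\varepsilon D_k).$$

By (18), the same bound holds for $\|\bar g(k+1)-\bar g(k)\|$. Thus (8) yields

$$D_{k+1}\le\Big(1-\frac1{3\chi}\Big)D_k+K(1+\varepsilon a_k). \tag{21}$$

Let $S_k=a_k+\varepsilon^{3/2}D_k$. Since $\varepsilon^{5/2}=o(\omega^2)$ and $\omega=o(\sqrt\varepsilon)$, the two recursions combine to

$$S_{k+1}\le(1-\omega^2/4)S_k+C\omega\varepsilon\min\{S_k,R/\ell\}+K\omega. \tag{22}$$

Initially $a_0=x^\circ$ and $D_0\le Kx^\circ$. It follows that $a_k\le S_k\le KR$ for all $k$.

*Step 4: Bounding the angular momentum over a block.* Let $Q_k=\xi_{k-1}\wedge\xi_k/\omega$. By (18),

$$Q_{k+1}=(1-\omega^2)\theta_kQ_k+\omega\,\xi_k\wedge\big(\varepsilon\Psi(\xi_k)+r_k\big). \tag{23}$$

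Let $m=\lceil c_1/\omega\rceil$ for a small absolute constant $c_1$. Cut each epoch into blocks whose lengths lie between $m$ and $2m$, and number its steps from zero. For $2\le j\le j'\le T$,

$$\prod_{j\le k<j'}\theta_k=\frac{j^3-j}{j'^3-j'}. \tag{24}$$

Such products are at least $1/30$ within any block except the first, and also within the second half of the first.

Consider a block $[k',k'')$, with $a=a_{k'}$ and $P=\prod_{k'\le k<k''}\theta_k$. Call it *good* if

$$a\ge\varepsilon^6R,\qquad D_{k'}\le\ell^2a,\qquad PQ_{k'}\ge0.$$

In a good block $a\ge U/\varepsilon$. For $k'\le k\le k''$, (22) gives $a_k\le2a$, and (21) then gives $D_k\le(1-\frac1{3\chi})^{k-k'}\ell^2a+K\varepsilon a$. Hence $|r_k|\le a$, and

$$D_{k''}\le K\varepsilon a,\qquad \sum_{k'\le k<k''}|r_k|\le K(m+\varepsilon\ell^2a+m\varepsilon^2a)=o(m\varepsilon a/\ell). \tag{25}$$

By (18), $\xi_{k+1}-\xi_k=\dot\xi_k+O(\omega^2a)$ in the block. Therefore

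$$\xi_{k'+j}=\xi_{k'}+s_j\dot\xi_{k'}+O(c_1^2a),\qquad s_0=0,\quad s_{j+1}-s_j=\theta_{k'+1}\cdots\theta_{k'+j}.$$

There are two cases.

- If $|\dot\xi_{k'}|\le\omega a/2$, then $|\xi_{k'}|\ge a/2$, and $|\xi_k|\ge a/2-Cc_1a$ throughout the block.
- Otherwise the block is not the first, and the points $\xi_{k'}+s_j\dot\xi_{k'}$ lie on a line with spacing at least $\omega a/60$. At most $m/4+1$ of them lie within $c_1a/480$ of the origin.

Fix $c_1$ small. In both cases, $|\xi_k|\ge ca\ge4U$ for at least $m/5$ indices in the second half of the block.

Now unroll (23). The weights lie in $[0,1]$ and are at least $1/40$ on the second half. By (20), the indices just found contribute at least $c(\varepsilon/\ell)\,a\min\{a,R\}$. The error terms from (20) and (25) total $o(\varepsilon a^2/\ell)$, which is negligible because $a\le KR$. The net contribution is thus at least $c_2(\varepsilon/\ell)\,a\min\{a,R\}$, where $c_2$ is absolute and independent of $c_0$. Choose $c_0=c_2/4$. Since $(1-\omega^2)^{2m}\ge1-\omega$,

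$$Q_{k''}\ge(1-\omega)PQ_{k'}+4\omega\,a\min\{a,R\}. \tag{26}$$

In particular, $Q_{k''}\ge\omega a^2/K$. On the other hand, $Q_{k''}\le Ca|\xi_{k''}|$, because $|\xi_{k''}-\xi_{k''-1}|\le C\omega a$. Hence $|\xi_{k''}|\ge\omega a/K$ and $|\xi_{k''}|^2\ge\omega Q_{k''}/K$. With (25), this gives

$$D_{k''}\le\ell^2|\xi_{k''}|,\qquad |\xi_{k''}|^2\ge\varepsilon^2Q_{k''}. \tag{27}$$

*Step 5: Passing through an epoch.* Suppose that an epoch starts with $|\xi_0|\ge\varepsilon^3R$ and $D_0\le\ell^2|\xi_0|$, as the first epoch does. Let its blocks end at $k_1<k_2<\cdots$, and put $\bar Q_j=\min\{Q_{k_j},R^2\}$. The first block has $P=0$ and is good, so $\bar Q_1\ge\varepsilon^8R^2$ by (26).

At the start of any later block, $\theta_{k'}\ge0.9$, so $|Q_{k'}|\le|\xi_{k'}||\dot\xi_{k'}|/(0.9\omega)\le a^2$. If block $j+1$ is good, (26) therefore gives

$$\bar Q_{j+1}\ge\min\{R^2,\ e^\omega P\,\bar Q_j\}.$$

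By (24), the product of the factors $e^\omega P$ over $t$ consecutive blocks, none of them the first, is at least

$$\frac{e^{\omega t}}{2(1+2t)^3}\ge c\omega^3e^{\omega t/2}\ge\varepsilon^4e^{\omega t/2}.$$

Thus, if the first $j$ blocks are good,

$$\bar Q_j\ge\min\{\varepsilon^4,\ \varepsilon^{12}e^{\omega(j-1)/2}\}\,R^2\ge\varepsilon^{12}R^2.$$

By (27) and $a^2\ge Q_{k'}$, the next block is then good. So every block of the epoch is good.

If $T$ is finite, the number $J$ of blocks satisfies $\omega J\ge c\omega^2T\ge cC_1\log(1/\varepsilon)$. For large $C_1$ we obtain $\bar Q_J\ge\varepsilon^4R^2$. By (27), $|\xi_T|\ge\varepsilon^3R=x^\circ$ and $D_T\le\ell^2|\xi_T|$. The next epoch thus starts under the same hypotheses.

Finally, the average of $x_i^{\rm I}(k)-x^\circ$ over the agents is $\hat\xi_k+O(1)$. At a restart $\hat\xi_k=\xi_k$, so $\mathrm{err}(k)\ge x^\circ/2$. For finite or infinite $T$, every block contains an index with $|\xi_k|,|\hat\xi_k|\ge cU/\varepsilon$, so $\mathrm{err}(k)\not\to0$. Also $\xi_k=\frac\omega4\sum_iy_i(k)-x^\circ$, and this affine function is $O(1)$ on the minimizers of $f$. Hence $\mathrm{dist}(y(k))\not\to0$. ■

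**Theorem 3** *There is an absolute constant $c_3>0$ such that, for every $\chi\ge4$ and all $\kappa\ge\kappa_0(\chi)$, the following holds. Let $h>0$, $1\le T\le\infty$ and $\tau>0$. If iteration (6) satisfies*

$$\mathrm{dist}(y(k))\le4\cdot2^{-k/\tau}\mathrm{dist}(0)\quad\text{for all }k \tag{28}$$

*on every instance of $\mathcal P(\kappa,\chi)$ on the four-agent ring, then $\tau\ge c_3(\kappa\chi)^{2/3}/\log\kappa$.*

*Proof:* Put $\Lambda=\kappa\chi$. If the conclusion fails, then (28) also holds with $\tau=c_3\Lambda^{2/3}/\log\kappa$, which exceeds one for large $\kappa$. Normalize $h=1$ and $\alpha=\frac14$.

*Step 1: Testing on scalar problems.* Give every agent $A_i=\sqrt s$ and $b_i=\sqrt s\,x^\circ$, with $x^\circ\ge1$. As in Step 1 of the preceding proof, (4) holds with $\nu=s/2$. The instance therefore lies in the class whenever $2\eta/\kappa\le s\le\eta$. The agents always agree, $\nabla f$ is $s$-Lipschitz, and the minimizers of $f$ form a hyperplane.

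For $s=\eta$ we have $v_i(1)=\eta x^\circ$, while the optimal value of $v_i$ is $x^\circ+\frac14$. Letting $x^\circ\to\infty$ in (28) gives $\eta\le5$.

For $s=2\eta/\kappa$, (28) gives $\mathrm{dist}(\hat y(k))\le12\,\mathrm{dist}(0)$, so $\|z(k)\|\le12s\,\mathrm{dist}(0)$. Momentum is reset every $T$ steps, so $\|y(k)\|\le12sk\min\{k,T\}\,\mathrm{dist}(0)$. At $k=\lceil3\tau\rceil$, (28) requires $\|y(k)\|\ge\mathrm{dist}(0)/2$. Hence

$$\eta\tau^2\ge c\kappa,\qquad \eta\tau T\ge c\kappa. \tag{29}$$

*Step 2: Applying Theorem 2.* Take $\varepsilon=\min\{\eta\chi/5,\varepsilon_0\}$. It suffices to show

$$\varepsilon^3\ge\eta/\kappa,\qquad \varepsilon^2T\ge C_1\log^3(1/\varepsilon), \tag{30}$$

since the instance of Theorem 2 then lies in the class and violates (28).

If $\varepsilon=\varepsilon_0$, then (30) holds for large $\kappa$, because $\eta\le5$ and $T\ge c\kappa/\tau\to\infty$.

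If $\varepsilon=\eta\chi/5$, then (29) gives $\varepsilon\ge c\Lambda/\tau^2\ge\Lambda^{-1/3}$ for large $\kappa$. Thus $\varepsilon^3\ge5\varepsilon/\Lambda=\eta/\kappa$ and $\log(1/\varepsilon)\le\log\kappa$. Multiplying the two inequalities in (29) gives

$$\varepsilon^2T\ge c\Lambda^2/\tau^3=c\,c_3^{-3}\log^3\kappa.$$

This proves (30) when $c_3$ is small enough. ■

**Remark** Theorems 2 and 3 are worst-case statements. The data of Theorem 2 have many repeated columns and a signal that is large relative to $\alpha$, so they do not conflict with the good behavior on Gaussian data reported in [1]. We do not know whether the logarithm in Theorem 3 is needed.

## VI. Recovering the Square-Root Rate

The rotation in (20) arises because descent and averaging act together under the same momentum. We now separate them. Take $h=1/(2L)$, keep (5) and the formula for $x_i(k)$, and alternate between two kinds of epoch, beginning with descent:

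$$\textit{descent epoch: }\ v_i(k+1)=\hat v_i(k)-hA_i^T\big(A_ix_i(k)-b_i\big)-\frac1{2n\alpha}\sum_jw_{ij}\big(x_i(k)-x_j(k)\big), \tag{31a}$$

$$\textit{averaging epoch: }\ v_i(k+1)=\sum_jw_{ij}\hat v_j(k). \tag{31b}$$

Each agent still transmits one vector per iteration. Update (31a) dualizes the consensus constraint as in [4]. The averaging epochs let us use the constant $\nu$ of the original dual (3), without any growth estimate for the enlarged dual.

**Theorem 4** *Let $\kappa\ge\chi\ge2$ and $T=\lceil13\sqrt{\kappa\chi}\rceil$. On every instance in $\mathcal P(\kappa,\chi)$, iteration (31) started from zero satisfies*

$$\mathrm{err}(2jT)\le2^{1-j}\sqrt{\alpha L}\;\mathrm{dist}(0),\qquad j=0,1,2,\dots$$

*Proof:* Normalize $L=n\alpha$. Update $y$ as before during descent epochs and keep it fixed otherwise, so that $\sum_iv_i=A^Ty$ at all times. Suppose a descent epoch starts with $\mathrm{dist}(y)\le R$ and $\|d\|\le R$. By the first inequality in (16), it suffices to show that both bounds are halved after two epochs.

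*Step 1: Bounding $\mathrm{dist}(y)$.* Let $H=(I-W)^{1/2}$. The blocks of $v-\mathbf A^Ty$ sum to zero, so $v=\mathbf A^Ty+H\lambda$ for some $\lambda$. In these variables, (31a) is Nesterov's method with exact gradients on

$$F(y,\lambda)=\frac\alpha{2n}\big\|\mathrm{Shrink}\big(n(\mathbf A^Ty+H\lambda)\big)\big\|^2-b^Ty,$$

whose gradient is $2L$-Lipschitz. By Jensen's inequality $F(y,\lambda)\ge f(y)$, with equality when $d=0$.

Let $y^*=\mathrm{Proj}_*(y)$. Choose $\lambda^*$ so that $\lambda-\lambda^*$ lies in the range of $\Pi$ and

$$H(\lambda-\lambda^*)=d-\Pi\mathbf A^T(y-y^*).$$

The pair $(y^*,\lambda^*)$ has zero disagreement, so it minimizes $F$. Its squared distance from $(y,\lambda)$ is at most $R^2+4\chi R^2\le5\chi R^2$. Lemma 3 with $e=0$ and $\eta=1$ gives $V_k\le5\chi R^2$ throughout the epoch. At its end, Lemma 1 and (10) yield

$$\mathrm{dist}(y)^2\le\frac{40\kappa\chi R^2}{T^2}\le\frac{R^2}4,\qquad \|d\|^2\le10\chi R^2.$$

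*Step 2: Bounding $\|d\|$.* The averaging epoch is Nesterov's method with unit step on $\frac12\|d\|_{I-W}^2$. By Lemma 3, it multiplies $\|d\|^2$ by at most $4\chi/T^2$. It therefore ends with $\|d\|^2\le40\chi^2R^2/T^2\le R^2/4$. ■
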